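# The sharp time regularity of perturbations in necessary conditions of stability for optimal control problems with control-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For optimal control problems with mixed constraints whose data depend strongly on a parameter, Malanowski showed that linear independence, controllability and coercivity are necessary for Lipschitz stability and differentiability of solutions and multipliers under bounded measurable perturbations. We determine how regular in time the perturbations can be made before necessity is lost. Under strong dependence, the three conditions hold as soon as one branch of stationary points through a local solution is Lipschitz continuous, in the uniform norm, with respect to perturbations from any one separable Banach space lying between $W^{1,\infty}$ and $C[0,1]$. This covers $W^{1,p}$ for every $p<\infty$ and every Hölder exponent below one. For $W^{1,\infty}$ itself necessity fails: in a scalar linear problem with one unperturbed smooth coefficient, linear independence can be violated on any compact subset of $(0,1)$. If that coefficient is perturbed too, the same problem is a counterexample in $C^{1,\kappa}$ for every $\kappa\in(0,1)$.

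## 1. Introduction

By stability of an optimal control problem we mean that its solution and Lagrange multipliers are Lipschitz continuous functions of a parameter, in the uniform norm. The parameter is itself a function of time, so the notion depends on the space in which its changes are measured. The smoother the admitted perturbations, the weaker the property.

The usual sufficient conditions of stability come from Robinson's theory of strong regularity [17]. They are linear independence of the gradients of nearly active constraints, controllability, and coercivity; see [5, 15] and the survey [12]. In finite dimensions the necessity of the corresponding conditions is well understood [7], and recent extensions are given in [1, 14]. In optimal control, necessity was proved by Dontchev and Malanowski [6] for control constraints and additive perturbations. Malanowski [15] proved it for mixed control-state constraints under a *strong dependence* condition, which requires the parameter to produce, to first order, every bounded measurable residual in the optimality system.

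These proofs move the parameter to a nearby value at which each constraint is either uniformly inactive or has a uniformly positive multiplier. The perturbation that achieves this is in general discontinuous, even for a smooth reference solution. Section 10 of [15] suggests that weaker assumptions may suffice for stability when strong dependence is absent. A basic way to lose it is to keep the data unchanged and admit only perturbations with some regularity in time. We show how far the necessity theorem extends in this direction.

1. Suppose that the data depend strongly on the parameter, and let $E$ be any separable Banach space with $W^{1,\infty}\subset E\subset C[0,1]$. If some branch of stationary points through a local solution is Lipschitz continuous with respect to perturbations in $E$, then all three conditions hold. We do not assume that the branch is unique or differentiable, or that its other points are minimizers. The reference control may be merely bounded and measurable.
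2. For $E=W^{1,\infty}$ the statement is false. The counterexample is a scalar linear problem with one smooth coefficient that is not perturbed. If that coefficient is perturbed as well, so that all the data vary as in [15], it remains a counterexample for $E=C^{1,\kappa}$, $0<\kappa<1$.

To our knowledge, necessity has not previously been established for this class of problems even for continuous perturbations. The main new ingredient concerns linear differential-algebraic boundary value problems with measurable coefficients. If such a problem has bounded solutions for all data from a space $E$ as above, then its algebraic part is uniformly invertible.

Section 2 contains the problem and the assumptions. The linear result is proved in Section 3. It is applied to the optimality system in Section 4, and the three conditions are derived in Section 5. Section 6 gives the counterexamples. The principal theorem and two remaining questions are stated in Section 7.

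We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_s$ for the norm of $L^s(0,1)$, and $*$ for transposition. Superscripts label components of vectors. The letter $K$ stands for positive constants that may change from line to line.

## 2. Problem formulation and assumptions

Let $H=\mathbb R^r\times L^\infty(0,1;\mathbb R^r)$, with elements $h=(\bar h,h(\cdot))$, and let $X^\infty=W^{1,\infty}(0,1;\mathbb R^n)\times L^\infty(0,1;\mathbb R^m)$. We study the problem

$(\mathrm O)_h$ Minimize $\displaystyle\int_0^1\varphi(x,u,h)\,dt+\psi(x(0),x(1),\bar h)$ over $(x,u)\in X^\infty$ subject to
$$\dot x=f(x,u,h),\qquad \xi(x(0),x(1),\bar h)=0,\qquad \theta(x,u,h)\le0 .$$

Here $f$ and $\xi$ take values in $\mathbb R^n$, and $\theta$ in $\mathbb R^l$. Put $\mathcal H=\varphi+\langle p,f\rangle+\langle\nu,\theta\rangle$ and $\Psi=\psi+\langle\varrho,\xi\rangle$. A *stationary point* is an element
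$$\zeta=(x,u,p,\varrho,\nu)\in W^\infty:=X^\infty\times W^{1,\infty}(0,1;\mathbb R^n)\times\mathbb R^n\times L^\infty(0,1;\mathbb R^l)$$
such that
$$\dot x-f=0,\qquad \dot p+D_x\mathcal H=0,\tag{2.1}$$
$$\xi=0,\qquad p(0)+D_{x(0)}\Psi=0,\qquad -p(1)+D_{x(1)}\Psi=0,\tag{2.2}$$
$$D_u\mathcal H=0,\qquad \theta\le0,\quad \nu\ge0,\quad \langle\nu,\theta\rangle=0 .\tag{2.3}$$

Fix $h_0\in H$ and a stationary point $\zeta_0=(x_0,u_0,p_0,\varrho_0,\nu_0)$ of $(\mathrm O)_{h_0}$. We always assume:

**(I)** The functions $\varphi,f,\theta$ and their first derivatives in $(x,u)$ are differentiable in all variables, with Lipschitz continuous derivatives, near the essential range of $(x_0,u_0,h_0)$. The same holds for $\psi,\xi$ and their first derivatives in $(x(0),x(1))$ near $(x_0(0),x_0(1),\bar h_0)$.

**(II)** The pair $(x_0,u_0)$ is a local solution of $(\mathrm O)_{h_0}$ in $X^\infty$.

Along the reference point, let $\theta_0$ be the value of $\theta$ and put
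$$A=D_xf,\quad B=D_uf,\quad \Upsilon=D_x\theta,\quad \Theta=D_u\theta,\quad \Xi_j=D_{x(j)}\xi .$$
Let $Q=(Q_{ij})_{i,j=1,2}$ be the Hessian of $\mathcal H$ in $(x,u)$, and $\mathcal R=(\mathcal R_{ij})_{i,j=0,1}$ the Hessian of $\Psi$ in $(x(0),x(1))$. The second variation is
$$\Omega(y,v)=\int_0^1\langle (y,v),Q(y,v)\rangle\,dt+\langle (y(0),y(1)),\mathcal R(y(0),y(1))\rangle .$$
For $\alpha\ge0$ define $I_\alpha(t)=\{i:\theta_0^i(t)\ge-\alpha\}$ and $J_\alpha(t)=\{i:\nu_0^i(t)>\alpha\}$. We are concerned with the following conditions.

**(A1)** (*Linear independence*) For some $\alpha,c>0$ and a.a. $t$, we have $|\Theta(t)^*\mu|\ge c|\mu|$ for every $\mu\in\mathbb R^l$ supported in $I_\alpha(t)$.

**(A2)** (*Controllability*) For some $\alpha>0$ and every $e\in\mathbb R^n$, there is $(y,v)\in X^\infty$ with
$$\dot y=Ay+Bv,\qquad \Xi_0y(0)+\Xi_1y(1)=e,\qquad (\Upsilon y+\Theta v)^i(t)=0\ \text{ for } i\in I_\alpha(t).$$

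**(A3)** (*Coercivity*) For some $\alpha,\gamma>0$, we have $\Omega(y,v)\ge\gamma\|v\|_2^2$ for all $(y,v)\in W^{1,2}\times L^2$ with
$$\dot y=Ay+Bv,\qquad \Xi_0y(0)+\Xi_1y(1)=0,\qquad (\Upsilon y+\Theta v)^i(t)=0\ \text{ for } i\in J_\alpha(t).\tag{2.4}$$

One more assumption is needed only to quote the sufficiency theorem.

**(III)** The matrix $\Xi_0+\Xi_1\Phi(1)$ is invertible, where $\dot\Phi=A\Phi$ and $\Phi(0)=I$.

THEOREM 2.1 ([15, Theorems 7.5 and 8.1]). *If* (I)–(III) *and* (A1)–(A3) *hold, then:*

**(S)** *For all $h$ near $h_0$ in $H$, problem $(\mathrm O)_h$ has a unique solution in a fixed $X^\infty$-neighborhood of $(x_0,u_0)$, with a unique multiplier. The resulting map $h\mapsto\zeta_h$ is Lipschitz continuous from $H$ to $W^\infty$. It is Bouligand differentiable when $x$ is measured in $W^{1,s}$ and $u,p,\nu$ in $L^s$, $2\le s<\infty$.*

We now describe the perturbations. Fix $k\le r$ and identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^r$. We consider parameters $h_0+g$, where both parts of $g=(\bar g,g(\cdot))$ take values in $\mathbb R^k$. The last $r-k$ components of $h_0$ thus act as fixed time-dependent coefficients. In [15], $k=r$. The strong dependence condition reads:

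**(A4)** At the reference point, the derivative in $g$ of the map formed by the left-hand sides of (2.1), (2.2) and by $(D_u\mathcal H,\theta)$ maps $\mathbb R^k\times L^\infty(0,1;\mathbb R^k)$ onto $\mathbb R^{3n}\times L^\infty(0,1;\mathbb R^{2n+m+l})$.

Our counterexamples satisfy (A4). The proof of necessity uses less:

**(A4′)** At the reference point, the matrix $D_g(D_u\mathcal H,\theta)(t)$ has an essentially bounded right inverse, and the derivative in $\bar g$ of the left-hand sides of (2.2) has rank $3n$.

Applying (A4) to constant residuals shows that it implies (A4′).

Let $E$ be a Banach space continuously embedded in $C[0,1]$. On $H_E=\mathbb R^k\times E^k$ we use the two norms
$$\|g\|_E=|\bar g|+\max_i\|g^i\|_E,\qquad \|g\|_1=|\bar g|+\int_0^1|g|\,dt .$$
The same notation, without $|\bar g|$, is used on $E^k$. Our stability hypothesis is:

**$(\mathrm S_E)$** On an open ball about $0$ in $H_E$ there is a map $g\mapsto\zeta_g$, Lipschitz continuous from $\|\cdot\|_E$ to $W^\infty$, such that $\zeta_g$ is a stationary point of $(\mathrm O)_{h_0+g}$ and $g=0$ gives the reference point.

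Property (S) implies $(\mathrm S_E)$ for every $E$, and $(\mathrm S_E)$ becomes weaker as $E$ becomes smaller.

**Bibliographical note.** The problem and conditions (I)–(III), (A1)–(A4) are taken from [15]. There (A1) and (A2) are written with slack variables. The two forms of (A1) are equivalent by [15, Lemma 2.1], and those of (A2) are equivalent after halving $\alpha$. Coercivity with a margin $\alpha>0$ appears in [5].

## 3. Linear differential-algebraic systems

DEFINITION 3.1. A Banach space $E$ is *rough* if it is separable and $W^{1,\infty}(0,1)\subset E\subset C[0,1]$ with continuous embeddings.

The spaces $W^{1,p}$, $1\le p<\infty$, are rough. For another family, let $\omega$ be a concave modulus of continuity, and let $C^\omega$ be the space of functions with $|g(t)-g(t')|\le K\omega(|t-t'|)$. If $\omega(a)/a\to\infty$ as $a\downarrow0$, then bounded subsets of $W^{1,\infty}$ are precompact in $C^\omega$. Hence the closure of $W^{1,\infty}$ in $C^\omega$ is rough.

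Let $T_{t,a}(t')=\max\{0,a-|t'-t|\}$ be the tent with unit slopes, and put
$$\epsilon(a)=\sup\{\|T_{t,a'}\|_E: t\in[0,1],\ 0<a'\le a\}.$$

LEMMA 3.2. *If $E$ is rough, then $\epsilon(a)\to0$ as $a\downarrow0$.*

*Proof.* For the two families above this is a direct computation. In general, for measurable $M\subset[0,1]$, let $\mathbf m(M)$ be the function $t\mapsto\operatorname{meas}(M\cap[0,t])$. This defines a bounded finitely additive measure on a $\sigma$-algebra, with values in $E$.

Since $E$ is separable, it contains no copy of $\ell^\infty$. By the Diestel–Faires theorem [4, Theorem I.4.2], $\sum\mathbf m(M_j)$ therefore converges in $E$ for every disjoint sequence $(M_j)$. The embedding into $C[0,1]$ identifies the sum as $\mathbf m(\bigcup M_j)$. So $\mathbf m$ is countably additive and vanishes on null sets. By Pettis' theorem [4, Theorem I.2.1], $\|\mathbf m(M)\|_E\to0$ as $\operatorname{meas}M\to0$.

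Finally, $T_{t,a}=T_{t,a}(0)+\mathbf m(M)-\mathbf m(M')$ for two intervals $M,M'$ of length at most $a$. ∎

Consider the following system for $z\in W^{1,\infty}(0,1;\mathbb R^N)$ and $w\in L^\infty(0,1;\mathbb R^d)$:
$$\dot z=A_zz+A_ww+A_gg,\qquad 0=C_zz+Dw+C_gg,\qquad B_0z(0)+B_1z(1)=b .\tag{3.1}$$
The coefficients in the first two equations are measurable, $D(t)$ is a $d\times d$ matrix, and $b\in\mathbb R^N$.

PROPOSITION 3.3. *Let $E$ be rough and $L\ge1$. Suppose that all coefficients in* (3.1) *are bounded by $L$, and that $|C_g(t)^*\eta|\ge|\eta|/L$ for all $\eta$ and a.a. $t$. Suppose also that for all $g\in E^k$ and $b\in\mathbb R^N$ there is a solution with*
$$\|z\|_\infty,\ \|\dot z\|_\infty,\ \|w\|_\infty\le L(\|g\|_E+|b|).\tag{3.2}$$
*Then $|D(t)^{-1}|\le K$ for a.a. $t$, and every solution satisfies*
$$\|z\|_\infty\le K(\|g\|_1+|b|).\tag{3.3}$$
*The constant $K$ depends only on $L$, $E$ and the dimensions.*

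*Proof.* Let $\delta(t)$ be the least singular value of $D(t)$. Let $\mathcal T$ be the set of common Lebesgue points of $C_z$, $D$ and $C_g$. For any solution and any $\eta\in\mathbb R^d$,
$$|\langle\eta,C_z(t)z(t)+C_g(t)g(t)\rangle|\le|D(t)^*\eta|\,\|w\|_\infty\tag{3.4}$$
almost everywhere. Since $z$ and $g$ are continuous, (3.4) holds at every $t\in\mathcal T$.

*Step 1: $\delta$ is rarely small.* Fix $a_0\in(0,1]$ with $6(N+1)L^3\epsilon(a_0)\le1$. For $0<a\le a_0$ put
$$\delta_*(a)=\inf_{a/3\le a'\le a_0}\frac{a'}{2(N+1)L^2\epsilon(a')} .$$
Treating $a'\le\sqrt a$ and $a'>\sqrt a$ separately, we see from Lemma 3.2 that
$$\delta_*(a)/a\to\infty\quad\text{as }a\downarrow0.\tag{3.5}$$

Let $F_0\subset\mathcal T$ consist of $3^N+1$ points with mutual distances in $[a,a_0]$. We claim that $\delta\ge\delta_*(a)$ at one of them.

For $j=0,\dots,N$, divide the convex hull of $F_j$ into three closed intervals of equal length $d_j$. Let $F_{j+1}$ be the part of $F_j$ in a most populated third. Let $t_j$ be an extreme point of $F_j$ at distance at least $d_j$ from that third. For $j\le N$ the set $F_j$ has at least $3^{N-j}+1\ge 2$ points, so $a/3\le d_j\le a_0$. Pick $t_*\in F_{N+1}$. Then
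$$|t_j-t_*|\le3d_j,\qquad |t_i-t_j|\ge\max\{d_i,d_j\}\quad(i\ne j).$$

Choose unit vectors $\eta_j$ and $e_j$ with $|D(t_j)^*\eta_j|=\delta(t_j)$ and $\langle\eta_j,C_g(t_j)e_j\rangle\ge1/L$. The function $g_j=T_{t_j,d_j}e_j/\epsilon(d_j)$ satisfies $\|g_j\|_E\le1$ and vanishes at $t_i$ for $i\ne j$. Let $(z_j,w_j)$ be a solution for the data $(g_j,0)$ that satisfies (3.2).

The $N+1$ vectors $z_j(t_*)\in\mathbb R^N$ are linearly dependent. Take numbers $c_j$ with $\max|c_j|=1$ such that $(z,w,g)=\sum c_j(z_j,w_j,g_j)$ has $z(t_*)=0$. Both $\|\dot z\|_\infty$ and $\|w\|_\infty$ are at most $(N+1)L$. At an index $j$ with $|c_j|=1$, inequality (3.4) gives
$$\frac{d_j}{L\epsilon(d_j)}\le3(N+1)L^2d_j+(N+1)L\,\delta(t_j).$$
By the choice of $a_0$, the first term on the right is at most half the left-hand side. The claim follows.

Thus an interval of length $a_0$ contains at most $3^N$ points of $\mathcal T\cap\{\delta<\delta_*(a)\}$ with mutual distances at least $a$. Taking a maximal such family in each interval, we obtain
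$$\operatorname{meas}\{\delta<\delta_*(a)\}\le2\cdot3^N\lceil1/a_0\rceil\,a .$$
By (3.5), $\lambda\operatorname{meas}\{\delta<1/\lambda\}\to0$ as $\lambda\to\infty$, at a rate depending only on $L,E,N$. Consequently, for $\lambda\ge1$,
$$NL^2\int_0^1\min\{\lambda,1/\delta\}\,dt=NL^2\int_0^\lambda\operatorname{meas}\{\delta<1/\lambda'\}\,d\lambda'\le K+\tfrac12\log\lambda .\tag{3.6}$$

*Step 2: a fundamental matrix.* Let the columns of $(Z,W)$ be solutions satisfying (3.2), with $g=0$ and with $b$ running through the coordinate vectors. For a unit vector $b$ put $z=Zb$ and $w=Wb$. Then
$$\|w\|_\infty\le NL,\qquad \delta|w|\le L|z|,\qquad \max|z|\ge\frac1{2L},$$
the last by the boundary condition. The first two inequalities give
$$|w|\le NL\,(|z|+1/\lambda)\min\{\lambda,1/\delta\}.$$
Hence
$$\Big|\frac d{dt}\log(|z|+1/\lambda)\Big|\le L+NL^2\min\{\lambda,1/\delta\}.$$
Integrating and using (3.6), we get
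$$\frac1{2L}\le K\sqrt\lambda\,\big(\min|z|+1/\lambda\big)\qquad\text{for all }\lambda\ge1 .$$
Fix $\lambda$ so that $K/\sqrt\lambda\le1/(4L)$. This bounds $\min|z|$ from below, uniformly in $b$. Therefore $|Z(t)^{-1}|\le K$ for all $t$.

*Step 3: conclusion.* The identity $C_zZ+DW=0$ gives $C_z=-DWZ^{-1}$. Let the columns of $(Z',W')$ be solutions satisfying (3.2), with $b=0$ and with $g$ running through the constant coordinate vectors. Then
$$C_g=-C_zZ'-DW'=D\,(WZ^{-1}Z'-W').$$
So $|\eta|/L\le|C_g^*\eta|\le K|D^*\eta|$ for every $\eta$, which bounds $D^{-1}$.

Eliminating $w$ now turns (3.1) into an ordinary differential equation with bounded coefficients. It has the fundamental matrix $Z$, and $B_0Z(0)+B_1Z(1)=I$. Let $z^0$ be its solution with $z^0(0)=0$. Then $\|z^0\|_\infty\le K\|g\|_1$, and every solution of (3.1) has $z=z^0+Z(b-B_1z^0(1))$. This proves (3.3). ∎

**Bibliographical note.** The number of derivatives of the data needed to estimate a solution of a differential-algebraic equation underlies the perturbation index of Hairer, Lubich and Roche [9]. In those terms, Proposition 3.3 says that problem (3.1) cannot lose a fraction of its first derivative.

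## 4. Analysis of the optimality system

Throughout this section $E$ is rough, and (I), (A4′) and $(\mathrm S_E)$ hold. We shrink the ball in $(\mathrm S_E)$ when necessary.

For $s\in\mathbb R^l$ let $s^+=\max\{s,0\}$ and $s^-=\min\{s,0\}$, componentwise. The complementarity conditions in (2.3) mean that $(\nu,\theta)=(s^+,s^-)$ for $s=\nu+\theta$. Put $N=3n$, $d=m+l$, and
$$z=(x,p,\varrho),\qquad w=(u,s),\qquad \hat w=(u,s^+,s^-),$$
where $\varrho$ is regarded as a constant function. Then (2.1)–(2.3) become
$$\dot z=\mathcal A(z,\hat w,h),\qquad \mathcal C(z,\hat w,h)=0,\qquad \mathcal B(z(0),z(1),\bar h)=0 .\tag{4.1}$$
Here $\mathcal A=(f,-D_x\mathcal H,0)$ and $\mathcal C=(D_u\mathcal H,\theta-s^-)$, with $\nu=s^+$, and $\mathcal B$ collects the left-hand sides of (2.2). These functions have Lipschitz continuous derivatives in the arguments shown.

Subscripts $z,w,g$ denote derivatives in $z$, in $\hat w$, and in the first $k$ components of the parameter. The derivatives of $\mathcal B$ in $z(0)$ and $z(1)$ are $\mathcal B_0$ and $\mathcal B_1$. All are taken at the reference point unless stated otherwise. By (A4′), $\mathcal B_g$ is onto and $|\mathcal C_g(t)^*\eta|\ge c_0|\eta|$ for some $c_0>0$.

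For $\pi\in[0,1]^l$ define the linear map
$$\Lambda_\pi(v,\sigma)=(v,\pi\sigma,(1-\pi)\sigma),$$
with componentwise products. Given $w=(v,\sigma)$, put
$$w'=(v,\pi\sigma^++(1-\pi)\sigma^-),\qquad w''=w'-w .\tag{4.2}$$
Checking the two signs of each $\sigma^i$ shows that $\hat w'-\hat w''=\Lambda_\pi w$.

We write $(z_g,w_g)$ for the solution of (4.1) that corresponds to $\zeta_g$. The first lemma replaces the norm of $E$ by that of $L^1$ in the estimate for $z_g$.

LEMMA 4.1. *For all $g,g'$ in a ball about $0$ in $H_E$,*
$$\|z_g-z_{g'}\|_\infty\le K\|g-g'\|_1 .\tag{4.3}$$

*Proof.* The map $g\mapsto(z_g,\hat w_g)$ is Lipschitz continuous into $W^{1,\infty}\times L^\infty$, hence into $W^{1,2}\times L^2$. A Lipschitz map from an open subset of a separable Banach space into a Hilbert space is Gateaux differentiable outside a Borel set $\mathcal N$ that is null for every nondegenerate Gaussian measure; see [16] and [2, Chapter 6].

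Let $g\notin\mathcal N$, and let $(z,v,\mu,\vartheta)$ be the derivative at $g$ in a direction $e\in H_E$. The difference quotients, and therefore the derivative, are bounded in $W^{1,\infty}\times L^\infty$ by $K\|e\|_E$. Hence the derivative satisfies (4.1) linearized at $(z_g,\hat w_g,h_0+g)$.

Since $s^+\ge0$ along the whole branch and the derivative is two-sided, $\mu^i=0$ a.e. where $s_g^i\le0$. Likewise $\vartheta^i=0$ a.e. where $s_g^i\ge0$. Thus
$$(v,\mu,\vartheta)=\Lambda_\pi(v,\mu+\vartheta),$$
where $\pi^i$ is the indicator function of $\{s_g^i>0\}$. In particular, $\pi$ does not depend on $e$.

So $z$ and $w=(v,\mu+\vartheta)$ solve a system of the form (3.1), with data $e(\cdot)$ and $b=-\mathcal B_g\bar e$. Its coefficients are the derivatives of (4.1) at the perturbed point, with $A_w=\mathcal A_w\Lambda_\pi$ and $D=\mathcal C_w\Lambda_\pi$. Condition (A4′) persists uniformly on a small ball. Proposition 3.3 therefore applies, with $L$ independent of $g$, and yields
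$$\|z\|_\infty\le K\|e\|_1 .\tag{4.4}$$

Now let $g,g'$ be arbitrary and put $e=g'-g$. Fix a nondegenerate Gaussian measure on $H_E$. All translates of $\mathcal N$ are null. By Fubini's theorem, for almost every $e'$ we have $g+e'+\lambda e\notin\mathcal N$ for a.a. $\lambda\in[0,1]$. Such $e'$ can be arbitrarily small, because every ball has positive measure. Integrating (4.4) along the segment and letting $e'\to0$ gives (4.3). ∎

Let $\Gamma_t$ be the directional derivative of $w\mapsto\hat w$ at $w_0(t)=(u_0(t),s_0(t))$. It is positively homogeneous, and
$$\widehat{w_0(t)+w}=\hat w_0(t)+\Gamma_t(w)\qquad\text{for small }w.\tag{4.5}$$
For $\alpha\ge0$ and $\tau\in[0,1]$ define
$$\pi^i_{\alpha,\tau}(t)=\begin{cases}1&\text{if } s_0^i(t)>\alpha,\\ \tau&\text{if } |s_0^i(t)|\le\alpha,\\ 0&\text{if } s_0^i(t)<-\alpha.\end{cases}$$
The three cases correspond to $J_\alpha(t)$, to $I_\alpha(t)\setminus J_\alpha(t)$, and to the complement of $I_\alpha(t)$.

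LEMMA 4.2. *There are $\alpha_0,K>0$ such that, for a.a. $t$:*

(a) *the map $G_t=\mathcal C_w(t)\Gamma_t$ is a bijection of $\mathbb R^d$ whose inverse has Lipschitz constant at most $K$;*

(b) *$|(\mathcal C_w(t)\Lambda_\pi)^{-1}|\le K$ for $\pi=\pi_{\alpha,\tau}(t)$, $0\le\alpha\le\alpha_0$, $0\le\tau\le1$.*

*Proof.* Cover $[0,1]$ by finitely many intervals $\Delta$ of a small length $a$. For each of them take a Lipschitz function $\phi$ equal to $1$ on $\Delta$, with $\|\phi\|_1\le3a$. For $e\in\mathbb R^k$ with $|e|\le R$, put $g_e=(0,\phi e)$. The radius $R$ will be chosen after $a$.

Consider first the countably many rational $e$, and then extend by continuity. For a.a. $t\in\Delta$ we obtain a map $e\mapsto\mathbf w(e)$, with a Lipschitz constant $K_a$ independent of $t$, such that $\mathbf w(0)=w_0(t)$ and
$$\mathcal C(z_{g_e}(t),\hat{\mathbf w}(e),h_0(t)+e)=0 .$$
By Lemma 4.1, $|z_{g_e}(t)-z_{g_{e'}}(t)|\le Ka|e-e'|$. Subtracting the equations for $e$ and $e'$ gives
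$$\big|\mathcal C_w(t)(\hat{\mathbf w}(e)-\hat{\mathbf w}(e'))+\mathcal C_g(t)(e-e')\big|\le(Ka+K'_aR)\,|e-e'|,$$
with $K$ independent of $a$. Choose $a$, and then $R$, so that $Ka+K_a'R\le c_0/2$.

Restrict $e,e'$ to the $d$-dimensional range of $\mathcal C_g(t)^*$, on which $|\mathcal C_g(t)e|\ge c_0|e|$. Then
$$\tfrac12c_0|e-e'|\le\big|\mathcal C_w(t)(\hat{\mathbf w}(e)-\hat{\mathbf w}(e'))\big|\le K|\mathbf w(e)-\mathbf w(e')| .\tag{4.6}$$
So $\mathbf w$ is a continuous injection of a closed $d$-dimensional ball into $\mathbb R^d$. By invariance of domain, the image of the interior is open. By (4.6), the image of the boundary avoids the open ball $U_t$ of radius $R_1=c_0R/(2K)$ about $w_0(t)$. Since $U_t$ is connected, it lies in the image of $\mathbf w$. Using (4.6) once more,
$$|w_1-w_2|\le\frac{2K_a}{c_0}\,|\mathcal C_w(t)(\hat w_1-\hat w_2)|\qquad\text{for }w_1,w_2\in U_t .\tag{4.7}$$

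By (4.5), (4.7) and homogeneity, $|w_1-w_2|\le K|G_t(w_1)-G_t(w_2)|$ on $\mathbb R^d$. The range of $G_t$ is therefore closed, and it is open by invariance of domain. This proves (a).

For (b), let $\sqrt l\,\alpha_0<R_1$. Let $\tilde w\in U_t$ be obtained from $w_0(t)$ by replacing with zero each $s_0^i(t)$ of modulus at most $\alpha$. For small $w$, take $w',w''$ from (4.2) and put $w_1=\tilde w+w'$, $w_2=\tilde w+w''$. Then $w_1-w_2=w$ and $\hat w_1-\hat w_2=\Lambda_\pi w$. Hence (4.7) gives (b). ∎

LEMMA 4.3. *There is $\alpha\in(0,\alpha_0]$ such that, for each $\tau\in[0,1]$ and $\pi=\pi_{\alpha,\tau}$, the operator*
$$(z,w)\mapsto\big(\dot z-\mathcal A_zz-\mathcal A_w\Lambda_\pi w,\ \ \mathcal C_zz+\mathcal C_w\Lambda_\pi w,\ \ \mathcal B_0z(0)+\mathcal B_1z(1)\big)\tag{4.8}$$
*is an isomorphism of $W^{1,2}\times L^2$ onto $L^2\times L^2\times\mathbb R^N$, and of $W^{1,\infty}\times L^\infty$ onto $L^\infty\times L^\infty\times\mathbb R^N$.*

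*Proof.* We first prove uniqueness for the positively homogeneous system
$$\dot z=\mathcal A_zz+\mathcal A_w\Gamma_t(w)+\mathcal A_gg,\qquad \mathcal C_zz+G_t(w)+\mathcal C_gg=0,\tag{4.9}$$
$$\mathcal B_0z(0)+\mathcal B_1z(1)+\mathcal B_g\bar g=0 .\tag{4.10}$$
By Lemma 4.2(a), $w$ can be eliminated. Then (4.9) becomes $\dot z=V(t,z,g(t))$, where $V$ is measurable in $t$, uniformly Lipschitz in the other arguments, and $V(t,0,0)=0$. For each integrable $g(\cdot)$ this equation defines a continuous shooting map
$$\mathcal S_g:\ z(0)\mapsto\mathcal B_0z(0)+\mathcal B_1z(1).$$
We claim that $\mathcal S_g$ is injective.

Take a countable dense subset of $H_E$. The Arzelà–Ascoli theorem and a diagonal argument give $\varepsilon_j\downarrow0$ such that, for each $g$ in this subset, $(z_{\varepsilon_jg}-z_0)/\varepsilon_j$ converges uniformly to some $z[g]$. The quotients $w_j=(w_{\varepsilon_jg}-w_0)/\varepsilon_j$ are bounded in $L^\infty$. By (4.1) and (4.5),
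$$G_t(w_j(t))\to-\mathcal C_z(t)z[g](t)-\mathcal C_g(t)g(t)\quad\text{for a.a. }t.$$
So $w_j$ converges a.e., and by dominated convergence the limits solve (4.9), (4.10).

Lemma 4.1 gives $\|z[g]-z[g']\|_\infty\le K\|g-g'\|_1$. Since $E$ is dense in $L^1$, the map $z[\cdot]$ extends continuously to $\mathbb R^k\times L^1(0,1;\mathbb R^k)$. Its values still solve $\dot z=V(t,z,g)$ and (4.10).

Fix $g(\cdot)$ and vary $\bar g$. Since $\mathcal B_g$ is onto, $z[g](0)$ provides a continuous right inverse $\mathcal S'_g:\mathbb R^N\to\mathbb R^N$ of $\mathcal S_g$. The range of $\mathcal S_g'$ is open by invariance of domain. It is also closed, being the set of fixed points of $\mathcal S_g'\circ\mathcal S_g$. Hence $\mathcal S_g'$ is onto, and the claim follows.

Next let $\pi=\pi_{0,\tau}$, and let $(z,w)$ be in the kernel of (4.8). By Lemma 4.2(b), $w$ is bounded. Define $w',w''$ by (4.2), so that $\Gamma_t(w')-\Gamma_t(w'')=\Lambda_\pi w$. Substitute
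$$g=-\mathcal C_g^*(\mathcal C_g\mathcal C_g^*)^{-1}\big(\mathcal C_zz'+G_t(w')\big)$$
into the first equation of (4.9), written for $(z',w')$. Solve the resulting linear equation with $z'(0)=0$. Then $(z',w')$ and $(z'-z,w'')$ both solve (4.9) for this $g$, and they give the same value of $\mathcal S_g$. Thus $z(0)=0$, and so $(z,w)=0$.

By Lemma 4.2(b), $w$ can be eliminated from (4.8) whenever $\alpha\le\alpha_0$. The operator is then an isomorphism, in either pair of spaces, exactly when the $N\times N$ shooting matrix $\mathcal S_{\alpha,\tau}$ of the reduced equation is invertible. We have just shown that $\mathcal S_{0,\tau}$ is invertible for all $\tau\in[0,1]$.

The reduced coefficients are uniformly bounded and depend continuously on $\tau$. They agree with those for $\alpha=0$ outside the set
$$\{t:0<|s_0^i(t)|\le\alpha\text{ for some }i\},$$
whose measure tends to zero with $\alpha$. Hence $\mathcal S_{0,\tau}$ is continuous in $\tau$, and $\mathcal S_{\alpha,\tau}\to\mathcal S_{0,\tau}$ uniformly in $\tau$. Any sufficiently small $\alpha>0$ has the required property. ∎

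**Bibliographical note.** The variable $s$ is Kojima's [13]. Matrices of the type $\mathcal C_w\Lambda_\pi$ are familiar from the generalized Jacobian of his mapping [11]. Passing from a continuous selection to local uniqueness by invariance of domain is a known finite-dimensional device; see [8, Chapter 1]. Lemma 4.1 is what allows it to be used here at each instant separately, with uniform constants.

## 5. Necessity of linear independence, controllability and coercivity

PROPOSITION 5.1. *Let $E$ be rough. If* (I), (II), (A4′) *and $(\mathrm S_E)$ hold, then so do* (A1)–(A3).

*Proof.* Take $\alpha$ from Lemma 4.3, and write $z=(y,q,\varrho)$ and $w=(v,\sigma)$. For each $\tau\in[0,1]$ and $\pi=\pi_{\alpha,\tau}$, the following system has a unique solution. It depends continuously on the right-hand sides, both in the $L^2$ and in the $L^\infty$ setting.
$$\begin{aligned}
&\dot y-Ay-Bv=\chi_1,\qquad \Xi_0y(0)+\Xi_1y(1)=e,\\
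&\Upsilon y+\Theta v-(1-\pi)\sigma=\chi_2,\\
&\dot q+A^*q+Q_{11}y+Q_{12}v+\Upsilon^*(\pi\sigma)=0,\\
&Q_{21}y+Q_{22}v+B^*q+\Theta^*(\pi\sigma)=\chi,\\
&q(0)+\mathcal R_{00}y(0)+\mathcal R_{01}y(1)+\Xi_0^*\varrho=\chi_0,\\
&-q(1)+\mathcal R_{10}y(0)+\mathcal R_{11}y(1)+\Xi_1^*\varrho=0 .
\end{aligned}\tag{5.1}$$

Let $\tau=1$, so that $\pi(t)$ is the indicator of $I_\alpha(t)$. For $\mu$ supported in $I_\alpha(t)$ we have $\mathcal C_w\Lambda_\pi(0,\mu)=(\Theta^*\mu,0)$, so Lemma 4.2(b) gives (A1). Solving (5.1) with $e$ as the only nonzero datum gives (A2).

It remains to prove (A3). Let $\mathcal K$ be the space defined by (2.4), with the Hilbert norm $(|y(0)|^2+\|v\|_2^2)^{1/2}$. We may assume $\mathcal K\neq\{0\}$. Put $M^i=\{t:|s_0^i(t)|\le\alpha\}$ and
$$P:\mathcal K\to\prod_iL^2(M^i),\qquad P(y,v)=\big((\Upsilon y+\Theta v)^i|_{M^i}\big)_i,\qquad \mathcal K_0=\ker P .$$
The map $P$ is onto, by (5.1) with $\tau=1$ and a suitable $\chi_2$.

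*Step 1: nondegeneracy.* Solve (5.1) with $\chi_1,\chi_2,e$ equal to zero. Then $(y,v)\in\mathcal K$. For every $(y',v')\in\mathcal K$, integration by parts gives
$$\Omega[(y,v),(y',v')]+\int_0^1\langle\pi\sigma,\Upsilon y'+\Theta v'\rangle\,dt=\langle\chi_0,y'(0)\rangle+\int_0^1\langle\chi,v'\rangle\,dt,\tag{5.2}$$
where $\Omega[\cdot,\cdot]$ is the symmetric bilinear form of $\Omega$. The right-hand side is an arbitrary continuous functional on $\mathcal K$.

If $\tau<1$, the integral on the left of (5.2) equals $\lambda\,(P(y,v),P(y',v'))_{L^2}$ with $\lambda=\tau/(1-\tau)$. Hence, for every $\lambda\in[0,\infty)$, the self-adjoint operator on $\mathcal K$ associated with
$$\Omega_\lambda=\Omega+\lambda\|P(\cdot)\|_2^2$$
is onto, and therefore invertible.

If $\tau=1$, then $(y,v)\in\mathcal K_0$, and the integral vanishes for $(y',v')\in\mathcal K_0$. So the operator associated with the restriction of $\Omega$ to $\mathcal K_0$ is invertible as well.

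*Step 2: $\Omega$ is coercive on $\mathcal K_0$.* At $h=h_0$, consider in $X^\infty$ the equations
$$\dot x-f=0,\qquad \xi=0,\qquad \theta^i(x(t),u(t),h_0(t))=\theta_0^i(t)\ \text{ for }i\in I_\alpha(t).$$
Their derivative at $(x_0,u_0)$ is onto, by (5.1) with $\tau=1$. By Lyusternik's theorem [10], each $(y,v)\in\mathcal K_0\cap X^\infty$ is tangent to a family of solutions $(x_0,u_0)+\varepsilon(y,v)+o(\varepsilon)$.

These solutions are feasible for small $\varepsilon$, since the remaining constraints have slack greater than $\alpha$ at the reference point. On them $\langle\nu_0,\theta\rangle=0$, so the cost equals the Lagrangian formed with the reference multipliers. Its first derivative at $(x_0,u_0)$ vanishes, and its second derivative is $\Omega$. By (II), $\Omega(y,v)\ge0$.

Every $(y,v)\in\mathcal K_0$ is part of a solution of (5.1) with $\tau=1$ and $\chi_1,\chi_2,e$ equal to zero. Indeed, take $\sigma=\Upsilon y+\Theta v$ and $\varrho=0$, solve for $q$ backwards from $t=1$, and read off $\chi$ and $\chi_0$. Approximating $\chi$ in $L^2$ by bounded functions shows that $\mathcal K_0\cap X^\infty$ is dense in $\mathcal K_0$. Thus $\Omega\ge0$ on $\mathcal K_0$, and by Step 1 it is coercive there.

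*Step 3: continuation in $\lambda$.* Since $P$ is onto, it is bounded from below on the orthogonal complement of $\mathcal K_0$. Together with Step 2 and Young's inequality, this shows that $\Omega_\lambda$ is coercive on $\mathcal K$ for large $\lambda$.

The infimum of $\Omega_\lambda$ over the unit sphere of $\mathcal K$ is continuous in $\lambda$ and belongs to the spectrum of the associated operator. By Step 1 it does not vanish for any $\lambda\in[0,\infty)$. It is therefore positive at $\lambda=0$, which gives (A3). ∎

**Bibliographical note.** The second-order argument in Step 2 is classical and is also used in [15, Lemma 9.5]. Coercivity of $\Omega_\lambda$ for large $\lambda$ is the Hilbert space form of Debreu's lemma [3]. In [6, 15] the spectral argument is carried out at a perturbed parameter for which the inequalities reduce to equalities. The continuation in $\lambda$ takes place at the reference point and needs no such parameter.

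## 6. Stable problems without linear independence or coercivity

Fix a nonempty compact set $\Sigma\subset(0,1)$. In this section $n=m=l=1$ and $r=5$. The components of the parameter are $h^1,\dots,h^5$ and $\bar h^1,\dots,\bar h^5$. All components of $h_0$ vanish except $h_0^5$. We start with a scalar equation.

LEMMA 6.1. *Let $\beta\in W^{1,\infty}$ satisfy $\beta\ge0$, $|\dot\beta|\le1/2$ and $\beta(0)>0$.*

(a) *For $\chi\in L^\infty$ and $u^0\in\mathbb R$ there is a unique $u\in L^\infty$ with $\beta u\in W^{1,\infty}$ and*
$$\frac d{dt}(\beta u)+u=\chi,\qquad (\beta u)(0)=\beta(0)u^0 .\tag{6.1}$$
*It satisfies $\|u\|_\infty\le\max\{2\|\chi\|_\infty,|u^0|\}$. It is the weak-star limit, as $\varepsilon\downarrow0$, of the solutions with $\beta$ replaced by $\beta+\varepsilon$.*

(b) *If in addition $\beta>0$ and $\dot\beta,\chi\in C^{0,\kappa}$ with $0<\kappa<1$, then $|\dot u|\le K\beta^{\kappa-1}$. Here $K$ depends only on $\kappa$ and on bounds for $|u^0|$, $\beta(0)$, $1/\beta(0)$ and the Hölder norms of $\dot\beta$ and $\chi$.*

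*Proof.* Suppose first that $\beta>0$, and put $\tilde\chi=\chi/(1+\dot\beta)$. The equation reads $\beta\dot u=(1+\dot\beta)(\tilde\chi-u)$, so
$$u(t)=\mathcal E(0,t)u^0+\int_0^t\tilde\chi(t')\,\partial_{t'}\mathcal E(t',t)\,dt',\qquad \mathcal E(t',t)=\exp\Big(-\int_{t'}^t\frac{1+\dot\beta}{\beta}\Big).\tag{6.2}$$
The weights are nonnegative and have total mass one. This gives the bound in (a).

For general $\beta$, the solutions $u_\varepsilon$ for $\beta+\varepsilon$ are bounded in $L^\infty$, and $(\beta+\varepsilon)u_\varepsilon$ is bounded in $W^{1,\infty}$. Every weak-star limit point solves (6.1). For zero data, $y=\beta u$ satisfies $y(0)=0$ and $y\dot y=-\beta u^2\le0$. So $y=0$ and $u=-\dot y=0$. This proves uniqueness and completes (a).

For (b), the inequalities $1+\dot\beta\ge1/2$ and $\beta(t')\le\beta(t)+(t-t')/2$ give
$$\mathcal E(t',t)\le\frac{2\beta(t)}{2\beta(t)+t-t'},\qquad \mathcal E(0,t)\le\frac{\beta(t)}{\beta(0)} .$$
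Subtract $\tilde\chi(t)$ in (6.2), use the Hölder continuity of $\tilde\chi$, and integrate by parts:
$$|u(t)-\tilde\chi(t)|\le K\beta(t)+K\int_0^\infty a^{\kappa-1}\frac{2\beta(t)}{2\beta(t)+a}\,da\le K\beta(t)^\kappa .$$
The differential equation now gives (b). ∎

Let $b(y)=e^{-1/y}$ for $y>0$ and $b(y)=0$ for $y\le0$. Then $b\in C^\infty$ and $0\le b'\le1$. For each $\kappa\in(0,1)$,
$$b'\le K_\kappa\, b^{1-\kappa}.\tag{6.3}$$
Choose a nonnegative $h_0^5\in C^\infty[0,1]$ with zero set $\Sigma$ and $|\dot h_0^5|\le1/4$. With $\beta(t)=b(h^5(t))$, consider

$(\mathrm E1)_h$ Minimize $\displaystyle\int_0^1\big[(h^3-1)x+(h^4-\beta)u\big]dt+\bar h^2x(0)+\bar h^3x(1)$ subject to
$$\dot x=u+h^1,\qquad x(0)-\bar h^1=0,\qquad x+\beta u+h^2\le0 .$$

The reference stationary point is $x_0=u_0=p_0=0$, $\varrho_0=0$, $\nu_0=1$. The constraint is active at all times, and $\Theta=b(h_0^5)$ is continuous and vanishes on $\Sigma$. Hence **(A1) fails**. On $\Sigma$ the reference constraint is a pure state constraint.

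PROPOSITION 6.2. *Problem* (E1) *satisfies* (I)–(III) *and* (A4). *It has property $(\mathrm S_E)$ in each of the following cases:*

(a) *$k=4$ and $E=W^{1,\infty}$;*

(b) *$k=5=r$ and $E=C^{1,\kappa}$, for any $\kappa\in(0,1)$.*

*In both cases, for small $g$, $\zeta_g$ is the only stationary point and gives the only global solution. In case* (a) *the map $g\mapsto\zeta_g$ is affine.*

*Proof.* Conditions (I) and (III) are immediate. The components $h^1,\dots,h^4$ enter additively in the state equation, $\theta$, $D_x\mathcal H$ and $D_u\mathcal H$, respectively. The components $\bar h^1,\bar h^2,\bar h^3$ enter additively in the three equations (2.2). So (A4) holds.

For small $g$ we have $|\dot\beta|\le1/2$, and $\beta(0),\beta(1)$ stay away from zero. Look for a stationary point with $\theta\equiv0$, and put $\mu=\nu-1$. Then
$$x=-\beta u-h^2,\qquad p=-\beta\mu-h^4,\qquad \varrho=-p(0)-\bar h^2 .$$
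The equations $\dot x=u+h^1$ and $\dot p=-\mu-h^3$, with their boundary conditions, become
$$\frac d{dt}(\beta u)+u=-h^1-\dot h^2,\qquad (\beta u)(0)=-\bar h^1-h^2(0),\tag{6.4}$$
$$-\frac d{dt}(\beta\mu)+\mu=\dot h^4-h^3,\qquad (\beta\mu)(1)=-\bar h^3-h^4(1).\tag{6.5}$$
Lemma 6.1 applies to (6.4) and, after reversing time, to (6.5). It gives unique solutions with $\|u\|_\infty+\|\mu\|_\infty\le K\|g\|_E$. For small $g$ we get $\nu\ge1/2$, so we have found a stationary point $\zeta_g$.

The Lagrangian is affine in $(x,u)$ and stationary, hence constant. Therefore the cost of any feasible pair exceeds that of $(x_g,u_g)$ by $-\int_0^1\nu_g\,\theta(x,u,h)\,dt\ge0$. Equality forces $\theta\equiv0$, and then $(x,u)=(x_g,u_g)$ by uniqueness in (6.4). This proves (II) and uniqueness of the solution. By convexity every stationary point gives a global solution, and (6.5) determines its multiplier.

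In case (a), $\beta$ is fixed, so $g\mapsto\zeta_g-\zeta_0$ is linear and bounded.

In case (b), join $h_0+g$ to $h_0+g'$ by a segment with parameter $\lambda\in[0,1]$. Let $\chi$ and $u^0$ be the data of (6.4) along this segment. Solve (6.1) with these data and with $\beta=b(h^5)+\varepsilon$. The solution is differentiable in $\lambda$, and
$$\frac d{dt}(\beta\,\partial_\lambda u)+\partial_\lambda u=\partial_\lambda\chi-u\,\partial_\lambda\dot\beta-\dot u\,\partial_\lambda\beta .$$
The first two terms on the right, and $\partial_\lambda u^0$, are bounded by $K\|g-g'\|_E$. For the third, (6.3) and Lemma 6.1(b) give
$$|\dot u\,\partial_\lambda\beta|\le K\beta^{\kappa-1}\beta^{1-\kappa}\|g-g'\|_E=K\|g-g'\|_E,$$
uniformly in $\varepsilon$. Apply Lemma 6.1(a), integrate in $\lambda$, and let $\varepsilon\downarrow0$. This yields $\|u_g-u_{g'}\|_\infty\le K\|g-g'\|_E$.

The same argument applies to $\mu$. The estimates for $x,p,\varrho$ then follow from the state and adjoint equations. ∎

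With one more derivative, coercivity can fail while both constraint qualifications hold. Let $a\in C^\infty[0,1]$ be nonnegative with zero set $\Sigma$, and suppose that $\dot a(0)<0$ and $\ddot a\le1/2$. Such a function is obtained from the previous $h_0^5$ by multiplying by a rapidly decreasing exponential and a small constant. Now take $k=4$ and $h_0^5=a$, and consider

$(\mathrm E2)_h$ Minimize $\displaystyle\int_0^1\big[\tfrac12au^2+\tfrac12x^2+h^3x+h^4u\big]dt+\bar h^2x(0)+\bar h^3x(1)$ subject to
$$\dot x=u+h^1,\qquad x(0)-\bar h^1=0,\qquad h^2-1\le0 .$$

PROPOSITION 6.3. *At $\zeta_0=0$, problem* (E2) *satisfies* (I)–(III), (A1), (A2), (A4) *and $(\mathrm S_E)$ for $E=W^{2,\infty}$. It does not satisfy* (A3).

*Proof.* The inequality constraint is inactive, and (I)–(III), (A1), (A2) and (A4) are checked directly. Let $v$ be the indicator of a short interval about a point of $\Sigma$, and $y(t)=\int_0^tv$. Then $\Omega(y,v)/\|v\|_2^2$ is arbitrarily small, so (A3) fails.

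Now put $y=au$. The optimality system gives $\nu=0$, $p=-y-h^4$, $x=\dot y-h^3+\dot h^4$, $\varrho=-p(0)-\bar h^2$, and
$$-\ddot y+u=\ddot h^4-\dot h^3-h^1,\qquad \dot y(0)=\bar h^1+h^3(0)-\dot h^4(0),\qquad y(1)=-\bar h^3-h^4(1).$$
With $a+\varepsilon$ in place of $a$, this is a uniquely solvable Sturm–Liouville problem.

Let $M=K\|g\|_E$ with $K$ large and independent of $\varepsilon$. By the assumptions on $a$, each function $Y=\pm y-M(a+\varepsilon)$ satisfies
$$-\ddot Y+\frac Y{a+\varepsilon}\le0,\qquad \dot Y(0)\ge0,\qquad Y(1)\le0 .$$
Multiplying by $Y^+$ and integrating gives $Y\le0$. Thus $\|u\|_\infty\le M$, and $y$ is bounded in $W^{2,\infty}$ uniformly in $\varepsilon$. A weak-star limit gives a stationary point with $\|\zeta_g\|_{W^\infty}\le K\|g\|_E$.

The cost is convex, and strictly convex in $x$. Since $x$ determines the other components, the stationary point is unique. It therefore depends linearly on $g$, and $(\mathrm S_E)$ follows. ∎

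## 7. Conclusion

Theorem 2.1 and Propositions 5.1 and 6.2 together give our principal result.

THEOREM 7.1. (a) *Assume* (I)–(III) *and* (A4), *or only* (A4′) *in place of* (A4). *Let $E$ be a separable Banach space with continuous embeddings $W^{1,\infty}\subset E\subset C[0,1]$. Then the following are equivalent:*

(i) *conditions* (A1)–(A3) *hold;*

(ii) *the stability and differentiability property* (S) *holds for bounded measurable perturbations;*

(iii) *property $(\mathrm S_E)$ holds, that is, some branch of stationary points through $\zeta_0$ is Lipschitz continuous from $H_E$ to $W^\infty$.*

*The implication* (iii)⇒(i) *does not require* (III).

(b) *If instead $E$ is continuously embedded in $W^{1,\infty}$, then* (iii)⇒(i) *fails for a problem with $C^\infty$ data that satisfies* (I)–(III) *and* (A4) *and has $k=r-1$. If $E$ is continuously embedded in some $C^{1,\kappa}$, $0<\kappa<1$, it fails for such a problem with $k=r$.*

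For a nonzero concave modulus $\omega$, the quotient $\omega(a)/a$ is monotone, and $C^\omega=W^{1,\infty}$ when it is bounded. So the theorem settles two scales of spaces completely.

COROLLARY 7.2. *Consider all problems that satisfy* (I)–(III) *and* (A4), *with any $k\le r$. In this class, $(\mathrm S_E)$ implies* (A1)–(A3)

- *for $E=W^{1,p}$ if and only if $p<\infty$;*
- *for $E=C^\omega$ if and only if $\omega(a)/a\to\infty$ as $a\downarrow0$.*

The transition is abrupt. Stability under log-Lipschitz perturbations forces uniform linear independence. Stability under Lipschitz perturbations allows the control gradient of an active constraint to vanish on an arbitrary compact subset of $(0,1)$.

The uniform norm of the control in (iii) cannot be replaced by an $L^s$ norm with $s<\infty$. To see this, change the state equation of (E2) to $\dot x=h^1$, add $u^4/4$ to the integrand, and take $a(t)=1/\log(e/t)$. The control solves $au+u^3+h^4=0$, so $|u_g-u_{g'}|\le|g-g'|/a$, and $1/a\in L^s$ for every $s<\infty$. The other components are bounded linear functions of $g$. Yet (A3) fails, because $\inf a=0$.

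Two questions are not settled here. First, if only problems with no fixed coefficient are admitted ($k=r$), Theorem 7.1 gives necessity for $C^{0,\kappa}$ and failure for $C^{1,\kappa}$, for all $\kappa\in(0,1)$, but it does not decide the endpoint spaces $W^{1,\infty}$ and $C^1$. Second, if (A1) is assumed in advance, coercivity is necessary for every rough space and is not necessary for $W^{2,\infty}$. We do not know at which regularity between one and two derivatives its necessity is lost.
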